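\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\bT}{\boldsymbol T}
\newcommand{\hy}{\hat y}
\newcommand{\hs}{\hat\sigma}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Norm Needed to Learn Random Two-Layer Neural Networks in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the norm of a two-layer network must be before it can be fitted efficiently to a random polynomial teacher. The data are $y=\sum_{i=1}^r\sigma(\ip{w_i}{x})$, with $x\in\mathbb R^d$ Gaussian, random unit weights $w_i$, and $\sigma$ of degree $k\ge3$. Assuming that tensor decomposition is hard, Mondelli and Montanari showed that for $\sigma(t)=a_0+a_1t+a_3t^3$ and $d^{3/2}\ll r\ll d^2$, an efficiently trained student \emph{with the teacher's architecture} does no better than a constant.

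Under the same assumption we prove this for students of any width, with any activations, offsets and output weights, as long as their total norm is $o(d\sqrt r)$. Norm $O(d\sqrt r)$ suffices for an efficient exact fit, so the threshold is sharp. Under the order-$k$ form of the assumption we treat every polynomial activation and the whole range $d^{k/2}\ll r\ll d^{k-1}$: the degree-$j$ part of the teacher becomes efficiently learnable at norm $\Theta(r+\sqrt{rd^{j-1}})$. For independent uniform weights we also weaken the assumption, by showing that finding one component of the tensor with inverse polynomial probability is as hard as finding almost all of them.
\end{abstract}

\section{Introduction and Main Results}

Suppose that we observe samples $(x,y(x))$, where $x\sim{\sf N}(0,I_d)$ and the label is produced by the teacher network
\begin{equation}\label{eq:teacher}
y(x)=\sum_{i=1}^r\sigma(\ip{w_i}{x}).
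\end{equation}
The activation $\sigma$ is a fixed polynomial of degree $k\ge3$, with coefficients $\hs_j$ in the orthonormal Hermite basis. We consider two laws for the weights. Let $g_1,\dots,g_r$ be i.i.d.\ ${\sf N}(0,I_d/d)$, with average $\bar g$. The \emph{uniform} law $\cU_{d,r}$ sets $w_i=g_i/\|g_i\|$. The \emph{centered} law $\cW_{d,r}$ of \cite{MM} sets $w_i=(g_i-\bar g)/\|g_i-\bar g\|$.

A learner must return a two-layer network, the student, which we write and measure as
\begin{equation}\label{eq:student}
\hy(x)=\sum_{m=1}^R\phi_m(\ip{u_m}{x}),\qquad B(\hy)=\sum_{m=1}^R\sqrt{\Var\{\phi_m(G)\}},\qquad G\sim{\sf N}(0,1).
\end{equation}
Here the $u_m$ are unit vectors and the $\phi_m$ are arbitrary functions with $\E\phi_m(G)^2<\infty$. We call $B(\hy)$ the \emph{norm} of the student. For a network $\sum_m a_m\varphi(\ip{v_m}{x}+b_m)$ with a $1$-Lipschitz activation such as ReLU,
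\[
B(\hy)\le\sum_m|a_m|\,\|v_m\|\le\frac12\sum_m\big(a_m^2+\|v_m\|^2\big),
\]
so lower bounds on $B$ apply to the path norm and to the weight decay penalty. The generalization error is $\Err(\hy)=\E_x\{|y(x)-\hy(x)|^2\}$. The teacher itself has norm $O(r)$ and error zero.

Mondelli and Montanari \cite[Theorem 1]{MM} considered $\sigma(t)=a_0+a_1t+a_3t^3$, the centered law, and $d^{3/2+\delta}\le r\le d^{2-\delta}$. They showed that, if tensor decomposition is hard, no polynomial-time learner with $R=r$ and $\phi_m=\sigma$ has error below $(1-o(1))\Var\{y\}$. Some restriction on the student is necessary, because $y$ is a polynomial and can be interpolated. This leaves open how much overparameterization removes the hardness. We answer this question in terms of the norm, for every polynomial activation.

To state the assumption, let $T^{(j)}=\sum_{i\le r}w_i^{\otimes j}$. Put $\bT=T^{(k)}$ if all non-constant monomials of $\sigma$ have the parity of $k$, and $\bT=(T^{(k-1)},T^{(k)})$ otherwise. A unit vector $u$ \emph{$\eps$-recovers} $w_i$ if $|\ip{u}{w_i}|\ge1-\eps$.

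\begin{conjecture}[Hardness of Finding One Component]\label{conj:one}
There is $\eps>0$ with the following property. If $d^{k/2+\delta}\le r\le d^{k-1}$ for some $\delta>0$, then every polynomial-time algorithm with input $\bT$ has probability $o(1)$ of returning a vector that $\eps$-recovers some $w_i$.
\end{conjecture}

For the activation and the law of \cite{MM} this is their conjecture, except that we need to exclude only correlation close to one, rather than a small constant correlation.\footnote{In \cite{MM} the success probability is set at $1/2$. A conclusion that holds with high probability, there as here, uses the conjecture with $1/2$ replaced by an arbitrary positive constant. Our reduction preserves probabilities up to $d^{-\omega(1)}$ (Theorem \ref{th:red}), so it applies to either reading.} For the uniform law it is enough to assume that the standard decomposition problem is hard.

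\begin{conjecture}[Hardness of Finding Almost All Components]\label{conj:all}
There is $\eps>0$ with the following property. Let $w\sim\cU_{d,r}$, where $d^{k/2+\delta}\le r\le d^{k-1}$ for some $\delta>0$. Then no polynomial-time algorithm with input $\bT$ returns, with probability at least $1-\eps$ for infinitely many $d$, a list of at most $r$ vectors that $\eps$-recover $(1-\eps)r$ of the weights.
\end{conjecture}

\begin{theorem}\label{th:main}
Let $\sigma$ be a polynomial of degree $k\ge3$, let $d^{k/2+\delta}\le r\le d^{k-1}$ for some $\delta>0$, and let the weights have law $\cU_{d,r}$ or $\cW_{d,r}$.
\begin{enumerate}
\item[(a)] Assume Conjecture \ref{conj:one} for this law. There is a constant $C$ such that, with high probability, the output of any given polynomial-time learner satisfies
\begin{equation}\label{eq:main}
\Err(\hy)\ \ge\ r\sum_{j>\ell}\hs_j^2-C\big(r+B(\hy)\big)\sqrt{\frac r{d^\ell}}\qquad\text{for all }2\le\ell<k.
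\end{equation}
\item[(b)] Let $2\le\ell\le k$ and $r=o(d^\ell)$. Unconditionally, there is a polynomial-time learner whose output satisfies, with high probability,
\[
B(\hy)\le C\big(r+\sqrt{rd^{\ell-1}}\big),\qquad \Err(\hy)=r\sum_{j>\ell}\hs_j^2+o(r).
\]
\item[(c)] For the law $\cU_{d,r}$, Conjecture \ref{conj:all} already implies \eqref{eq:main}, with probability $1-d^{-\omega(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The two bounds match. If the learner has a norm budget $B$ with
\[
r+\sqrt{rd^{\ell-1}}\ \ll\ B\ \ll\ \sqrt{rd^{\ell}},
\]
then the best error attainable in polynomial time is $r\sum_{j>\ell}\hs_j^2+o(r)$. No logarithmic factors are hidden here. In particular, error $o(r)$ requires a norm larger than the teacher's by a factor of order $\sqrt{d^{k-1}/r}$, and this factor suffices.
\end{remark}

\begin{remark}
In the setting of \cite{MM}, the students considered there have $B=O(r)$, and their theorem is the case $\ell=2$ of \eqref{eq:main}. We obtain the same conclusion for all $B=o(d\sqrt r)$ and all $r=o(d^2)$ in the hard range; see Corollary \ref{cor:cubic}. For $k\ge4$ the hard range starts above $d^2$, where the estimates of \cite{MM} for random weights no longer apply.
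\end{remark}

\begin{remark}
The lower bound restricts the norm and not the width. It says nothing about narrow students with very large, mutually cancelling output weights. We prove part (c) only for the uniform law.
\end{remark}

Section \ref{sec:prel} collects the properties of random weights that we use. Section \ref{sec:gen} shows that a student violating \eqref{eq:main} has a unit at which a centered tensor exceeds its noise level by a large constant factor. Section \ref{sec:learn} turns such a unit into one component, and one component into almost all of them. Section \ref{sec:disc} combines these steps. The longer proofs are in the appendices.

\subsection{Related Work}

The closest work is \cite{MM}, from which we take the model, the conjecture and the simulation of labels from tensors. Its Theorem 3 allows $R=O(r)$ copies of $\sigma$ and $r=o(d^2/\log^2d)$. We know of no later extension of this hardness result to a larger class of students.

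Random third-order tensors can be decomposed efficiently up to rank $d^{3/2}/{\rm polylog}\,d$ \cite{MSS,DDL}. Wein \cite{Wein} proved low-degree lower bounds above rank $d^{k/2}$ for a variant with hypercube components, one of them slightly larger than the rest, even when all lower-order tensors are given. Jha, Mazzali and Xu \cite{JMX} pass this threshold for $k=3,4$ in subexponential time, which is consistent with the conjectures above. For $k=4$ they also measure the tensor relative to its mean.

Our local search is related to the theorem of Ge and Ma \cite{GM}. For order four and $r\le d^2/{\rm polylog}\,d$, they used the Kac--Rice formula to show that all local maxima above the noise level are close to components. Theorem \ref{th:search} works above the same level, at every order $j\ge3$ and for ranks up to order $d^{j-1}$, and its proof is different. As in \cite{AGJ15,GM}, we control large correlations by restricted isometry. The analysis of the power method in \cite{AGJ17} needs a starting point with an independent random part, which a learner does not supply.

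The staircase in Theorem \ref{th:main} resembles the one proved for linearized networks in \cite{GMMM}, where about $d^{j-1}$ neural tangent units are needed to fit degree $j$; see also \cite{WWL} for lazy tensor decomposition. Those are approximation bounds for a fixed linear model, whereas ours concerns all efficient learners. Norm-constrained two-layer networks and their worst-case computational difficulty are studied in \cite{Bach}. Other hardness results concern random weights with adversarial inputs \cite{DV}, or statistical query algorithms \cite{OSSW}. Finally, the restriction to polynomial teachers cannot simply be dropped: positive ReLU teachers can be learned efficiently by students of comparable norm \cite{Zheng}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and System Model}

Throughout, $d$ is large and $d^{3/2}\le r\le d^k$. The constants $C,c>0$ depend only on $\sigma$, and $C_\eps$ may also depend on $\eps$. The constant in \eqref{eq:main}, and in its consequences, is of the second kind. Tensors carry the Frobenius norm and inner product.

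Algorithms are randomized and use exact real arithmetic, square roots and Gaussian sampling. They know $\sigma$, and $r(d)$ is computable in polynomial time. Since $\binom{d+k}{k}$ samples determine the polynomial $y$ almost surely, we may assume that the learner is given $y$ itself.

Let $h_j$ be the orthonormal Hermite polynomials. For unit $u,v$ we have $\E\{h_j(\ip ux)h_{j'}(\ip vx)\}=\mathbf 1_{j=j'}\ip uv^j$ \cite[Section 11.2]{OD}. As in \cite{GLM,MM}, it follows that
\begin{equation}\label{eq:hermite}
\Err(\hy)=\sum_{j\ge0}\big\|\hs_jT^{(j)}-S^{(j)}\big\|^2,\qquad S^{(j)}=\sum_{m=1}^R\hat\phi_{m,j}\,u_m^{\otimes j}.
\end{equation}

\subsection{Tensor Decomposition}

Let $v$ be uniform on the unit sphere. For $1\le j\le k$ and unit $u$, define
\[
A^{(j)}=T^{(j)}-r\,\E v^{\otimes j},\qquad F_j(u)=\ip{A^{(j)}}{u^{\otimes j}},\qquad \Delta_j=\sqrt{\frac r{d^{j-1}}}.
\]
Since $\E F_j(v)=0$, the tensor $A^{(j)}$ is orthogonal to $\E v^{\otimes j}$. Hence
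\begin{equation}\label{eq:orth}
\|A^{(j)}\|^2=\ip{A^{(j)}}{T^{(j)}}=\sum_{i=1}^rF_j(w_i).
\end{equation}
We also set
\[
\tau=\frac{(\log d)^2}{\sqrt d},\qquad H(u)=\{i:|\ip{w_i}u|>\tau\},\qquad \rho(u)=\max_i|\ip{w_i}u|.
\]
Because $\Delta_j\ge d^{1/4}\,d^{1-j/2}$, for every fixed $a$ we have
\begin{equation}\label{eq:slack}
\tau^{j-2}(\log d)^a=o(\Delta_j).
\end{equation}
The next lemma, proved in Appendix \ref{app:reg}, says that $F_j$ is the contribution of the few weights correlated with $u$, plus noise of size $\Delta_j$.

\begin{lemma}\label{lem:reg}
There are $C_0=C_0(k)$ and $\kappa=\kappa(d)\to0$ such that, under either law, the following hold with probability $1-d^{-\omega(1)}$.
\begin{itemize}
\item[\sf(A1)] $|\ip{w_i}{w_q}|\le\tau$ for all $i\ne q$.
\item[\sf(A2)] $\sum_{i\in H(u)}\ip{w_i}u^2\le1+\kappa$ for all unit $u$. In particular, $|H(u)|\le2/\tau^2$.
\item[\sf(A3)] $\big|F_j(u)-\sum_{i\in H(u)}\ip{w_i}u^j\big|\le C_0\Delta_j$ for all unit $u$ and $1\le j\le k$.
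\end{itemize}
\end{lemma}

We call such weights \emph{regular}. For them $H(w_i)=\{i\}$, so \eqref{eq:orth} and {\sf(A3)} give
\begin{equation}\label{eq:Anorm}
\big|\,\|A^{(j)}\|^2-r\,\big|\le C_0\,r\Delta_j.
\end{equation}

\section{Lower Bounds on Generalization Error}\label{sec:gen}

\begin{theorem}[Students at the Noise Level]\label{th:gen}
Let the weights be regular and let $K\ge1$. Suppose that the student \eqref{eq:student} satisfies $|F_j(u_m)|\le K\Delta_j$ for all $m$ and all $j\ge3$ with $\hs_j\ne0$. Then \eqref{eq:main} holds with a constant depending only on $\sigma$ and $K$.
\end{theorem}

\begin{proof}
Fix $\ell<j\le k$ with $\hs_j\neq0$. Apply $\|Z\|^2\ge2\ip ZY-\|Y\|^2$ with $Z=\hs_jT^{(j)}-S^{(j)}$ and $Y=\hs_jA^{(j)}$. By \eqref{eq:orth}, \eqref{eq:Anorm} and $\hat\phi_{m,j}^2\le\Var\{\phi_m(G)\}$,
\[
\|Z\|^2\ge\hs_j^2\|A^{(j)}\|^2-2\hs_j\sum_m\hat\phi_{m,j}F_j(u_m)\ge\hs_j^2r-\big(C_0\hs_j^2r+2K|\hs_j|B(\hy)\big)\Delta_j.
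\]
Sum over $j>\ell$ in \eqref{eq:hermite}, and use $\Delta_j\le\sqrt{r/d^\ell}$.
\end{proof}

The argument of \cite{MM} shows that a successful student has a unit correlated with a true weight. That implication is false at the norms we allow. Indeed, if $P(t)=(v+t\alpha w_i)^{\otimes3}$, then
\[
12\alpha^3w_i^{\otimes3}=P(2)-2P(1)+2P(-1)-P(-2).
\]
Take $\sigma=h_3$, $\alpha=d^{-c}$ with $c$ small, and for each $i$ a random unit $v\perp w_i$. We obtain an exact student with $4r$ units and norm $O(r/\alpha^3)$, all of whose correlations with the weights are $O(\alpha)$. The weights must therefore be \emph{computed} from the student.

\section{Learning a Neural Network and Tensor Decomposition}\label{sec:learn}

\subsection{From the Noise Level to One Component}

\begin{theorem}[Local Search]\label{th:search}
For $3\le j\le k$ and $\eps\in(0,1)$, there are a constant $K=K(k,\eps)$ and a polynomial-time algorithm with the following property. If the weights are regular, then, given $A^{(j)}$ and any unit vector $u$ with $|F_j(u)|\ge K\Delta_j$, the algorithm returns a vector that $\eps$-recovers some $w_i$.
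\end{theorem}

The starting point may depend on the weights in any way. The proof, in Appendix \ref{app:search}, rests on one observation. On the great circle through $u$ and $w_i$, the function $F_j$ is close to $\sin^j\theta+\beta\cos^j\theta$ for some $\beta$. A second-order differential operator removes the term containing $\beta$, and so expresses $\ip{w_i}u^{j-2}$ through the value and the first two derivatives of $F_j$ at $u$. At an approximate local maximum far from all weights, this gives $\ip{w_i}u^{j-2}\le0.6\,F_j(u)$ for every $i$. By {\sf(A2)} and {\sf(A3)}, such correlations are too small to account for the value $F_j(u)$.

\subsection{From One Component to Almost All}

\begin{theorem}[Amplification]\label{th:amp}
Fix $a>0$ and $0<\eps\le1/100$. Let $M=\lceil(\log d)^2\rceil$, $N\le d^{k-1}$ and $r=\lfloor N/M\rfloor\ge d^{3/2}$. Suppose that a polynomial-time algorithm, given $\bT$ for weights with law $\cU_{d,N}$, returns with probability at least $d^{-a}$ a vector that $\frac{\eps}{k+4}$-recovers some weight. Then a polynomial-time algorithm, given $\bT$ for weights with law $\cU_{d,r}$, returns at most $r$ vectors that, with probability $1-o(1)$, $\eps$-recover all but $o(r)$ weights. The same holds along any subsequence of dimensions.
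\end{theorem}

Subtracting approximate components would not prove this, because the residual no longer has the law on which the algorithm works. Instead we add fresh components, and analyze the result by the argument that Yao used to amplify one-way functions \cite{Yao}. The proof is in Appendix \ref{app:amp}.

\section{Generalization Error and Tensor Decomposition}\label{sec:disc}

The results above combine into a reduction that uses no conjecture.

\begin{theorem}[Reduction]\label{th:red}
For every $\eps\in(0,1)$, the constant in \eqref{eq:main} can be chosen so that the following holds under either law. For every polynomial-time learner there is a polynomial-time algorithm $\mathcal A$ with input $\bT$ such that
\[
\mathbb P\{\mathcal A(\bT)\text{ $\eps$-recovers some }w_i\}\ \ge\ \mathbb P\{\text{the learner violates \eqref{eq:main}}\}-d^{-\omega(1)}.
\]
\end{theorem}

\begin{proof}
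The weights have unit norm, so $T^{(j-2)}$ is a partial trace of $T^{(j)}$. From $\bT$ we can therefore compute the polynomial $y$, and $A^{(j)}$ for every $j\ge1$ with $\hs_j\ne0$. Run the learner. If $|F_j(u_m)|\ge K\Delta_j$ for some $m$ and some such $j\ge3$, run the algorithm of Theorem \ref{th:search} from $u_m$. When the weights are regular and \eqref{eq:main} fails, such a pair exists by Theorem \ref{th:gen}, and the search succeeds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (a) follows from Theorem \ref{th:red}. For (c), we may decrease the $\eps$ of Conjecture \ref{conj:all} so that $\eps\le1/100$. Apply Theorem \ref{th:red} with accuracy $\eps/(k+4)$. If \eqref{eq:main} failed with inverse polynomial probability for infinitely many $d$, then Theorem \ref{th:amp} would contradict Conjecture \ref{conj:all} at rank $\lfloor r/M\rfloor\ge d^{k/2+\delta/2}$. Part (b) is proved in Appendix \ref{app:upper}.
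\end{proof}

We now return to the setting of \cite{MM}. The next two statements are also proved in Appendix \ref{app:upper}.

\begin{corollary}[Cubic Activation]\label{cor:cubic}
Let $\sigma(t)=a_0+a_1t+a_3t^3$ with $a_3\ne0$, let $w\sim\cW_{d,r}$, and let $d^{3/2+\delta}\le r\le d^2$. Under Conjecture \ref{conj:one}, every polynomial-time learner satisfies, with high probability,
\begin{equation}\label{eq:cubic}
\Err(\hy)\ge\Var\{y\}\Big(1-C\,\frac{r+B(\hy)}{d\sqrt r}\Big).
\end{equation}
Conversely, for each $\alpha\in[0,1]$ a polynomial-time learner attains $\Err(\hy)=(1-\alpha)^2\Var\{y\}$, where with high probability $R\le Cd^2$, $\sum_m\Var\{\phi_m(G)\}\le C\alpha^2r$ and $B(\hy)\le C\alpha d\sqrt r$.
\end{corollary}

\begin{proposition}[Beyond Rank $d^2$]\label{prop:greedy}
Let $\sigma$ be as in Corollary \ref{cor:cubic}, and let $Cd^2\le r\le d^3$. Under either law, a polynomial-time learner with $R=r$ and $\phi_m=\sigma$ attains $\Err(\hy)=O(d^2)$ with high probability.
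\end{proposition}

For the cubic teacher, under the conjecture, we thus have three sharp statements.
\begin{enumerate}
\item With a budget $B\ge r$, the fraction of the variance that can be explained efficiently is of order $\min\{1,B/(d\sqrt r)\}$.
\item Suppose that $\sum_m\Var\{\phi_m(G)\}=O(r)$, as for the teacher, so that $B=O(\sqrt{Rr})$. For $r=o(d^2)$, width $o(d^2)$ then explains a vanishing fraction of the variance, while width $O(d^2)$ gives an exact fit.
\item Even for students with the teacher's architecture, error $o(r)$ is efficiently attainable once $r\gg d^2$.
\end{enumerate}

\appendix

\section{Regularity of Random Weights: Proof of Lemma \ref{lem:reg}}\label{app:reg}

Every event asserted in this appendix has probability $1-d^{-\omega(1)}$. Let $z_*=0$ for the uniform law and $z_*=\bar g$ for the centered law. Let $n(g)=g/\max\{\|g\|,1/2\}$, which is a $2$-Lipschitz map into the unit ball. Gaussian tail bounds give
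\[
\|z_*\|\le\frac2{\sqrt r},\qquad\max_i\big|\|g_i\|-1\big|\le\frac1{\log d},\qquad\max_{i\ne q}|\ip{g_i}{g_q}|\le\frac\tau2.
\]
Thus $\|g_i-z_*\|=1+o(1)$ uniformly in $i$, and $w_i=n(g_i-z_*)$. Since $r^{-1/2}=o(\tau)$, {\sf(A1)} follows.

\medskip\noindent{\bf Proof of {\sf(A2)}.}
A $d\times s$ matrix with independent ${\sf N}(0,1/d)$ entries has operator norm at most $1+\sqrt{s/d}+t$ with probability at least $1-2e^{-dt^2/2}$ \cite[Corollary 5.35]{Ver}. Take $s=\lfloor d/(\log d)^3\rfloor$ and $t=(\log d)^{-1/2}$. There are at most $r^s=\exp(O(d/\log^2d))$ sets of $s$ indices. Hence every $s$ of the $g_i$ form a matrix of norm at most $1+o(1)$. Subtracting $z_*$ from the columns changes the norm by at most $\sqrt s\,\|z_*\|=o(1)$, and normalizing them changes it by a factor $1+o(1)$. Therefore
\[
\sum_{i\in J}\ip{w_i}u^2\le1+\kappa\qquad\text{for all unit $u$ and all }|J|\le s,
\]
with $\kappa\to0$. Since $s\tau^2\to\infty$, the set $H(u)$ cannot contain $s$ indices. We may thus take $J=H(u)$.

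\medskip\noindent{\bf Proof of {\sf(A3)}.}
Fix $j$, and let $\psi(t)$ be the $j$-th power of $t$ clipped to $[-\tau,\tau]$. Then $|\psi|\le\tau^j$ and
\begin{equation}\label{eq:psi}
|\psi(t)-\psi(t')|\le j\,\min\{\tau,\,|t|+|t'|\}^{j-1}\,|t-t'|.
\end{equation}
Let $g\sim{\sf N}(0,I_d/d)$. For unit $u$ and $\|z\|\le2/\sqrt r$, put
\[
\mu(u,z)=\E\psi(\ip{n(g-z)}u),\qquad X(u,z)=\sum_{i=1}^r\big[\psi(\ip{n(g_i-z)}u)-\mu(u,z)\big].
\]
The process $X$ is $Cr$-Lipschitz in $(u,z)$. Passing to a $d^{-2k}$-net therefore costs at most $Cd^{-k}=o(\Delta_j)$. We use Bernstein's inequality in the following form: a sum of $r$ independent centered variables, each bounded by $b$ and of variance at most $V$, exceeds $C(\sqrt{rV\xi}+b\xi)$ in absolute value with probability at most $2e^{-\xi}$.

\emph{First step: no shift.} We have $|\ip{n(g)}v|\le2|\ip gv|$ for every $v$. By \eqref{eq:psi} and Gaussian moment bounds,
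\begin{equation}\label{eq:var}
\E\psi(\ip{n(g)}u)^2\le Cd^{-j},\qquad\E\big[\psi(\ip{n(g)}u)-\psi(\ip{n(g)}{u'})\big]^2\le Cd^{-j}\|u-u'\|^2.
\end{equation}
For $0\le m\le L=\lceil2k\log_2d\rceil$, take a $2^{-m}$-net $\mathcal N_m$ of the sphere with at most $(3\cdot2^m)^d$ points. Apply Bernstein's inequality with $\xi=C(m+1)d$ to $X(u,0)$ for $u\in\mathcal N_0$, and to $X(u,0)-X(u',0)$ for all $u\in\mathcal N_m$, $u'\in\mathcal N_{m-1}$ at distance at most $3\cdot2^{-m}$. Take a union bound and sum along the chain of nearest net points. With \eqref{eq:slack}, this gives
\[
\sup_u|X(u,0)|\le C\sum_{m=0}^L\Big(2^{-m}\sqrt{m+1}\,\Delta_j+(m+1)\,d\tau^j\Big)+o(\Delta_j)\le C\Delta_j.
\]

\emph{Second step: the shift.} By \eqref{eq:psi}, the summands of $X(u,z)-X(u,0)$ are bounded by $C\tau^{j-1}/\sqrt r$. A $d^{-2k}$-net of the pairs $(u,z)$ has $\exp(O(d\log d))$ points. Hoeffding's inequality, a union bound and \eqref{eq:slack} give
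\[
\sup_{u,z}|X(u,z)-X(u,0)|\le C\tau^{j-1}\sqrt{d\log d}+o(\Delta_j)=o(\Delta_j).
\]

\emph{Third step: the mean.} The $\chi^2$-divergence of the law of $g-z$ from that of $g$ is $e^{d\|z\|^2}-1\le Cd/r$. By Cauchy--Schwarz and \eqref{eq:var},
\[
r\,|\mu(u,z)-\mu(u,0)|\le Cr\,d^{-j/2}\sqrt{d/r}=C\Delta_j.
\]
Moreover, $\psi(\ip{n(g)}u)=\ip{g/\|g\|}u^j$ unless $\|g\|<1/2$ or $|\ip gu|>\tau/2$. Hence $\mu(u,0)=\E\ip{g/\|g\|}u^j\pm d^{-\omega(1)}$.

The three bounds are uniform in $z$, so we may set $z=z_*$. We obtain
\[
\sup_u\Big|\sum_i\psi(\ip{w_i}u)-r\,\E\ip{g/\|g\|}u^j\Big|\le C\Delta_j.
\]
For $i\notin H(u)$, the summand equals $\ip{w_i}u^j$. By {\sf(A2)}, the summands with $i\in H(u)$ contribute at most $2\tau^{j-2}=o(\Delta_j)$ in absolute value. This proves {\sf(A3)}. \qed

\section{Local Search: Proof of Theorem \ref{th:search}}\label{app:search}

Fix regular weights and $j\ge3$, and write $F=F_j$, $\Delta=\Delta_j$. For orthogonal unit vectors $u,t$, let $p_t(\theta)=F(u\cos\theta+t\sin\theta)$. This is a trigonometric polynomial of degree at most $j$, and
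\begin{equation}\label{eq:deriv}
p_t'(0)=j\ip{A^{(j)}}{u^{\otimes(j-1)}\otimes t},\qquad p_t''(0)=j(j-1)\ip{A^{(j)}}{u^{\otimes(j-2)}\otimes t\otimes t}-jF(u).
\end{equation}
We will use the classical inequality of Bernstein for such polynomials, $\|p'\|_\infty\le j\|p\|_\infty$. The first lemma reads each correlation off the derivatives of $F$.

\begin{lemma}\label{lem:circle}
Let $\rho=\rho(u)\le1-\eps$. Fix $i$, and put $s=\ip{w_i}u$ and $c=\sqrt{1-s^2}\ge\sqrt\eps$. There is a unit vector $t\perp u$ such that
\[
\Big|j(j-1)s^{j-2}-jF(u)-(j-1)\frac sc\,p_t'(0)-p_t''(0)\Big|\le C_\eps\Big(\Delta+\frac{\rho^{j-2}}{\log d}\Big).
\]
\end{lemma}

\begin{proof}
The vector $v=(u-sw_i)/c$ is a unit vector orthogonal to $w_i$. Let $z(\theta)=w_i\sin\theta+v\cos\theta$ and $\theta_0=\arcsin s$, so that $u=z(\theta_0)$. Take $t=z'(\theta_0)$. Then $p_t(\theta)=F(z(\theta_0+\theta))$.

Put $b_q=\ip{w_q}v$. By {\sf(A1)}, for $q\ne i$ and $z=z(\theta)$,
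\[
|b_q|\le\frac{\rho+\tau}{\sqrt\eps},\qquad|\ip{w_q}z-b_q\cos\theta|\le\tau.
\]
The sets $H(z)$ and $H(v)\cup\{i\}$ have $O(\tau^{-2})$ elements, and each $q$ in their symmetric difference satisfies $|\ip{w_q}z|\le2\tau$. Hence {\sf(A3)} and \eqref{eq:slack} give
\[
F(z)=\sin^j\theta+\sum_{q\in H(v)}\ip{w_q}z^j+O(\Delta).
\]
For $q\in H(v)$ we have $|\ip{w_q}z^j-b_q^j\cos^j\theta|\le j\tau(2|b_q|)^{j-1}$. By {\sf(A2)}, these errors sum to at most $C_\eps\tau(\rho+\tau)^{j-3}$. This is at most $C_\eps\rho^{j-2}/\log d$ if $\rho\ge\tau\log d$, and it is $o(\Delta)$ otherwise, by \eqref{eq:slack}. With $\beta=\sum_{q\in H(v)}b_q^j$, we conclude that
\[
F(z(\theta))=\sin^j\theta+\beta\cos^j\theta+e(\theta),\qquad\|e\|_\infty\le C_\eps\Big(\Delta+\frac{\rho^{j-2}}{\log d}\Big).
\]
The function $e$ is a trigonometric polynomial of degree at most $j$, so $e'$ and $e''$ obey bounds of the same form. The operator $\mathcal D=\partial_\theta^2+(j-1)\tan\theta\,\partial_\theta+j$ satisfies
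\[
\mathcal D\cos^j\theta=0,\qquad\mathcal D\sin^j\theta=j(j-1)\sin^{j-2}\theta.
\]
Apply it at $\theta_0$, where $|\tan\theta_0|\le\eps^{-1/2}$.
\end{proof}

Set $\eta=\sqrt\eps/10$. Call a point $u$ with $\lambda=F(u)>0$ \emph{stationary} if
\begin{equation}\label{eq:stat}
|p_t'(0)|\le\eta\lambda\quad\text{and}\quad-2j^2\lambda\le p_t''(0)\le\eta\lambda\qquad\text{for all unit }t\perp u.
\end{equation}

\begin{lemma}\label{lem:stat}
If $K=K(k,\eps)$ is large enough, every stationary $u$ with $F(u)\ge K\Delta$ has $\rho(u)>1-\eps$.
\end{lemma}

\begin{proof}
Suppose that $\rho=\rho(u)\le1-\eps$, and let $E=C_\eps(\Delta+\rho^{j-2}/\log d)$ be the error in Lemma \ref{lem:circle}. By that lemma and \eqref{eq:stat}, every $s_i=\ip{w_i}u$ satisfies
\[
-2j^2\lambda-E\le j(j-1)s_i^{j-2}\le1.1\,j\lambda+E.
\]
Since $j\ge3$, this implies
\[
-3\lambda-E\le s_i^{j-2}\le0.55\lambda+E.
\]
In particular $\rho^{j-2}\le3\lambda+E$, and so $E\le C_\eps\lambda/K+C_\eps(3\lambda+E)/\log d$. For $K\ge40C_\eps$ and large $d$ we get $E\le\lambda/20$. Thus $s_i^{j-2}\le0.6\lambda$ for all $i$. If also $K\ge10C_0$, then {\sf(A3)} and {\sf(A2)} yield
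\[
\lambda\le\sum_{i\in H(u)}s_i^{j-2}s_i^2+C_0\Delta\le0.6(1+\kappa)\lambda+0.1\lambda<\lambda,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:step}
Let $h=\eta/(4+j^3)$ and $\gamma=h^3$. If $\lambda=F(u)>0$ and $t$ violates \eqref{eq:stat}, then $\|p_t\|_\infty>(1+2\gamma)\lambda$.
\end{lemma}

\begin{proof}
Suppose that $\|p_t\|_\infty\le(1+2\gamma)\lambda\le2\lambda$. Then $\|p_t''\|_\infty\le2j^2\lambda$ and $\|p_t'''\|_\infty\le2j^3\lambda$. Taylor expansions of $p_t(\pm h)$ and of $p_t(h)+p_t(-h)$ around $p_t(0)=\lambda$ give
\[
|p_t'(0)|\le\Big(\frac{2\gamma}h+j^2h\Big)\lambda\le\eta\lambda,\qquad p_t''(0)\le\Big(\frac{4\gamma}{h^2}+j^3h\Big)\lambda=\eta\lambda.
\]
So $t$ satisfies \eqref{eq:stat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:search}]
For even $j$, {\sf(A3)} gives $F\ge-C_0\Delta$. For odd $j$, $F$ is odd. Hence, whenever $|F(u)|\ge K\Delta$, we can arrange that $F(u)=|F(u)|$ by changing the sign of $u$. We do so at each step.

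By \eqref{eq:deriv}, condition \eqref{eq:stat} bounds one linear form and one quadratic form on $u^\perp$. Linear algebra therefore either verifies it or finds a violating $t$. In the first case we stop, and Lemma \ref{lem:stat} applies. In the second case we maximize $|p_t|$ over a fixed grid of mesh at most $\gamma/(2j)$ and move to the maximizer. By Bernstein's inequality and Lemma \ref{lem:step}, the new value is at least $(1-\gamma/2)(1+2\gamma)\lambda\ge(1+\gamma)\lambda$. Since $K\Delta\ge d^{-k}$ and $|F|\le2r$, the search stops within $O(\log d)$ steps. On all other inputs we halt it after the same number of steps.
\end{proof}

\section{Amplification: Proof of Theorem \ref{th:amp}}\label{app:amp}

Put $\eps_1=\eps/(k+4)$ and $p=d^{-a}/N$. Modify the given algorithm by applying a Haar rotation to its input and the inverse rotation to its output. Let $f(w_1,\dots,w_N)$ be the probability that the output $\eps_1$-recovers $w_1$. The function $f$ is invariant under a common rotation of the weights and under permutations of $w_2,\dots,w_N$. By exchangeability, $\E f\ge p$.

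\medskip\noindent{\bf First step: few weights are hard to find.}
Call $(w_1;w_2,\dots,w_r)$ \emph{bad} if $\E\{f\mid w_1,\dots,w_r\}<p/(2M)$, and let $\beta$ be the probability of this event. Choose disjoint sets $J_1,\dots,J_M\subset\{2,\dots,N\}$ of size $r-1$. Let $\mathcal B_m$ be the event that $(w_1;w_{J_m})$ is bad. Given $w_1$, these events are independent, and by rotation invariance each has probability $\beta$. By permutation invariance, $\E\{f\mathbf 1_{\mathcal B_m}\}\le p/(2M)$. Therefore
\[
p\le\E f\le\sum_{m=1}^M\E\{f\mathbf 1_{\mathcal B_m}\}+(1-\beta)^M\le\frac p2+e^{-\beta M}.
\]
It follows that $\beta\le\log(2/p)/M=O(1/\log d)$.

\medskip\noindent{\bf Second step: a list of candidates.}
Given $\bT$ for $w\sim\cU_{d,r}$, add the tensors of $N-r$ fresh uniform vectors and run the algorithm. Repeat this independently $\lceil2Md/p\rceil$ times. The expected number of indices $i$ for which $(w_i;(w_q)_{q\le r,\,q\ne i})$ is bad equals $\beta r$. By Markov's inequality, this number is $o(r)$ with probability $1-o(1)$. Every other weight is $\eps_1$-recovered by some output, except with probability $e^{-d}$. So with probability $1-o(1)$ the list $\eps_1$-recovers all but $o(r)$ weights.

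\medskip\noindent{\bf Third step: pruning.}
We may assume that the $r$ original weights are regular. For them $\Delta_k\le M^{-1/2}\to0$. Keep the candidates $u$ with $|F_k(u)|\ge1-(k+3)\eps_1$. If $\rho(u)\ge1-\eps_1$, then {\sf(A2)} and {\sf(A3)} give
\[
|F_k(u)|\ge(1-\eps_1)^k-(2\eps_1+\kappa)-C_0\Delta_k,
\]
so $u$ is kept. They also give $|F_k(u)|\le(1+\kappa)\rho(u)+C_0\Delta_k$, so every kept vector $\eps$-recovers some weight.

Each kept vector is thus within $\sqrt{2\eps}<0.15$ of some $\pm w_i$. By {\sf(A1)}, two kept vectors have absolute inner product above $1/2$ exactly when they recover the same weight. Return one vector from each class. \qed

\section{Matching Algorithms: Proofs of Theorem \ref{th:main}(b), Corollary \ref{cor:cubic} and Proposition \ref{prop:greedy}}\label{app:upper}

We begin with a standard decomposition into fibers.

\begin{lemma}\label{lem:dec}
A symmetric tensor $Z$ of order $1\le j\le k$ can be written in polynomial time as $Z=\sum_mc_mu_m^{\otimes j}$, with at most $2^jd^{j-1}$ unit vectors $u_m$ and $\sum_mc_m^2\le C\|Z\|^2$. Consequently,
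\[
\sum_m|c_m|\le Cd^{(j-1)/2}\|Z\|,\qquad\|Z\|\le Cd^{(j-1)/2}\max_m|\ip Z{u_m^{\otimes j}}|.
\]
\end{lemma}

\begin{proof}
Write $\ip Z{x^{\otimes j}}=\sum_{I\in[d]^{j-1}}x_{I_1}\cdots x_{I_{j-1}}\ip{z_I}x$, where $\sum_I\|z_I\|^2=\|Z\|^2$. Each term is $\|z_I\|$ times a product of $j$ linear forms given by unit vectors. Expand it by the polarization identity
\[
\prod_{q=1}^j\ip{v_q}x=\frac1{2^jj!}\sum_{\xi\in\{\pm1\}^j}\xi_1\cdots\xi_j\Big\langle\sum_q\xi_qv_q,\,x\Big\rangle^j,
\]
and normalize the nonzero vectors $\sum_q\xi_qv_q$, whose norms are at most $j$. The two consequences follow from Cauchy--Schwarz and from $\|Z\|^2=\sum_mc_m\ip Z{u_m^{\otimes j}}$.
\end{proof}

For regular weights we have
\begin{equation}\label{eq:Abound}
\|A^{(j)}\|\le C\sqrt r\qquad(1\le j\le k).
\end{equation}
If $\Delta_j\le1$, this follows from \eqref{eq:Anorm}. If $\Delta_j>1$, note that by {\sf(A2)} the sum in {\sf(A3)} is at most $2$ in absolute value for $j\ge2$, and at most $2/\tau\le\Delta_1$ for $j=1$. Hence $\sup_u|F_j(u)|\le C\Delta_j$, and the last inequality of Lemma \ref{lem:dec} gives \eqref{eq:Abound}.

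\begin{proof}[Proof of Theorem \ref{th:main}(b)]
The Hermite expansion of $y$ yields $\hs_jT^{(j)}$, and hence $\hs_jA^{(j)}$. For $1\le j\le\ell$, use Lemma \ref{lem:dec} to write $\hs_jA^{(j)}=\sum_mc_{j,m}u_{j,m}^{\otimes j}$. Draw $v_1,\dots,v_{r^2}$ independently and uniformly from the sphere, and return
\[
\hy(x)=\frac1r\sum_{m=1}^{r^2}\sigma(\ip{v_m}x)+\sum_{j=1}^\ell\sum_mc_{j,m}h_j(\ip{u_{j,m}}x).
\]
By \eqref{eq:Abound}, $B(\hy)\le C(r+\sqrt{rd^{\ell-1}})$. The first term has mean $\bar y(x)=r\,\E_v\sigma(\ip vx)$, and its expected squared $L^2$ distance from $\bar y$ is at most $\E\sigma(G)^2$. With high probability that distance is therefore $o(\sqrt r)$. If the first term is replaced by $\bar y$, the error is exactly $\sum_{j>\ell}\hs_j^2\|A^{(j)}\|^2$. By \eqref{eq:Anorm} and $r=o(d^\ell)$, this equals $r\sum_{j>\ell}\hs_j^2+o(r)$.
\end{proof}

The translates $\sigma(t+b)$, $b=0,\dots,k$, span the polynomials of degree at most $k$. So this student can also be built from the teacher's activation, with offsets and output weights, at the cost of a constant factor in the norm.

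\begin{proof}[Proof of Corollary \ref{cor:cubic}]
Let $\tilde g_i=g_i-\bar g$. Since $\sum_i\tilde g_i=0$, we have $T^{(1)}=\sum_i(1-\|\tilde g_i\|)w_i$. With high probability, the matrix with columns $w_i$ has operator norm $O(\sqrt{r/d})$, by the Gaussian bound used in Appendix \ref{app:reg}. Also, by Chebyshev's inequality, with high probability
\[
\sum_i(1-\|\tilde g_i\|)^2\le2\sum_i(1-\|g_i\|^2)^2+2r\|\bar g\|^2\le Cr/d.
\]
Thus $\|T^{(1)}\|^2\le Cr\Delta_3^2$, where $\Delta_3=\sqrt r/d\le1$. For odd $j$ we have $A^{(j)}=T^{(j)}$, so \eqref{eq:Anorm} gives
\[
\Var\{y\}=\hs_1^2\|T^{(1)}\|^2+\hs_3^2\|T^{(3)}\|^2=\hs_3^2r+O(r\Delta_3).
\]
By Theorem \ref{th:main}(a), $\Err(\hy)\ge\Var\{y\}-C_\eps(r+B(\hy))\Delta_3$. If $\Delta_3$ is below a small constant, then $\Var\{y\}\ge\hs_3^2r/2$ and \eqref{eq:cubic} follows. Otherwise the right-hand side of \eqref{eq:cubic} is nonpositive once its constant is large.

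For the converse, $\bar y$ is the constant $a_0r$. Return this constant plus $\alpha$ times the second term of the student above, with $\ell=3$. The bounds follow from Lemma \ref{lem:dec} and \eqref{eq:Abound}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:greedy}]
We choose $u_1,\dots,u_r$ greedily. After $n$ steps, let $Z_j=T^{(j)}-\sum_{m\le n}u_m^{\otimes j}$ for $j=1,3$, and let
\[
D_n^2=\hs_1^2\|Z_1\|^2+\hs_3^2\|Z_3\|^2.
\]
Then $D_0\le C\sqrt r$ by \eqref{eq:Abound}, and the final error is $D_r^2$ by \eqref{eq:hermite}.

Let $P$ be the symmetrization of $\hs_3^2Z_3+\hs_1^2Z_1\otimes I_d$. Since $Z_1$ is the partial trace of $Z_3$, we have $\ip P{Z_3}=D_n^2$, and hence $\|P\|\ge|\hs_3|D_n$. By Lemma \ref{lem:dec}, after a possible change of sign, we can find a unit vector $u_{n+1}$ with $\ip P{u_{n+1}^{\otimes3}}\ge cD_n/d$. With $V=\hs_1^2+\hs_3^2$, this gives
\[
D_{n+1}^2\le D_n^2-2cD_n/d+V.
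\]
If $D_n\ge Vd/c$, then $D_{n+1}\le D_n-c/(2d)$. Otherwise $D_{n+1}^2\le(Vd/c)^2+V$. Therefore $D_r^2\le(Vd/c)^2+V$ as soon as $r\ge2dD_0/c$, which holds when $r\ge Cd^2$ with $C$ large enough.
\end{proof}

\end{document}
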